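# A Short Convergence Proof for the Generic Approach to Escaping Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi et al. proposed finding second-order critical points by alternating a gradient subroutine with a Hessian subroutine. We analyze their framework by summing one inequality over the rounds. The proof has no case analysis, uses no auxiliary results, and covers early stopping, which the original proof omits. For subroutines that never stop early, including both original instantiations, it gives exactly the stated success probability for a sampled iterate. The original theorem also makes claims about early stopping and about repeated sampling from one run. These are false as printed. We give counterexamples, prove corrected versions, and show that the corrected success probability is sharp.

## 1 Introduction

Consider minimizing a smooth, possibly nonconvex, finite sum

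$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}
$$

Gradient steps are cheap but can stall at a saddle point. Hessian steps can leave the saddle, at a higher cost. Reddi et al. [1] combine the two in a framework that asks each subroutine only for a decrease of $f$ in expectation. Their main result, Theorem 1 of [1], bounds the probability that a point sampled from the output is not second-order critical.

Their proof sorts the rounds into three cases, estimates the change of $f$ in each, and counts the unfavorable rounds. However, the curvature at an iterate is random, so the case to which a round belongs is also random. The count treats it as fixed.

The classification is unnecessary. We give every point a nonnegative score that is at least one when the point is not critical. In every round, the expected decrease of $f$ is at least a fixed multiple of the expected score. Summing over the rounds bounds the failure probability.

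**Main Contributions.** We give a short, complete convergence proof for the framework, with the original constants (Theorem 1, Appendix A). The statement in [1] cannot be proved word for word, and Proposition 1 gives a counterexample for each place where ours departs from it. We also verify the concrete subroutines from scratch, so that Theorems 2 and 3 of [1] follow with unchanged conclusions. For SVRG, a direct estimate replaces the recursively weighted Lyapunov function of [1, 2] and improves the constant from 40 to 5.

**Related Work.** The argument in [1] is the only earlier proof of the generic theorem that we know. The closest relative of our inequality is due to Curtis and Robinson [3, inequality (5)]. For a deterministic two-step method, they add a gradient term to a curvature term carrying an indicator, and telescope. Ours is a version in expectation for abstract subroutines that may stop with a wrong answer.

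Returning a random iterate, and raising the confidence by independent runs, are devices used by Ghadimi and Lan [4]. Arjevani et al. [5] analyze a method in which a coin selects a gradient step or a curvature step. Li and Wright [6] bound the expected stopping time of a related method through supermartingale convergence and optional stopping; a finite sum suffices here. Bounding the variance of SVRG over a whole epoch is the approach of Allen-Zhu and Hazan [7]. We claim no novelty for these individual ideas.

## 2 Background & Problem Setup

As in [1], $f$ is twice differentiable and $f\ge B$. Each $\nabla f_i$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz, where $L,M>0$. Theorem 1 does not use the Lipschitz conditions. The instantiations do, in particular through Taylor's bound

$$
f(x+s)-f(x)\le m_x(s):=\langle\nabla f(x),s\rangle+\tfrac12\langle s,\nabla^2f(x)s\rangle+\tfrac M6\|s\|^3. \tag{2}
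$$

Fix tolerances $\epsilon,\gamma>0$.

**Definition 1.** A point $x$ is *$(\epsilon,\gamma)$-critical*, or simply *critical*, if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

The definition in [1] imposes the gradient bound in expectation. Our proof covers that version too, as explained at the end of Appendix A.

Let $\chi(x)=1$ if $\lambda_{\min}(\nabla^2f(x))\le-\gamma$, and $\chi(x)=0$ otherwise. For an event $R$, we write $\mathbb E[X;R]=\mathbb E[X\mathbf 1_R]$.

## 3 Generic Framework

The framework of [1] has a gradient-focused subroutine $\mathcal G$, a Hessian-focused subroutine $\mathcal H$, and a parameter $p\in(0,1)$. Every call and every coin uses fresh randomness.

> **Algorithm 1 (Generic Framework [1]).** Start at $x^0$. For $t=1,\dots,T$:
>
> 1. Compute $(y^t,z^t)=\mathcal G(x^{t-1})$.
> 2. Set $u^t=y^t$ with probability $p$, and $u^t=z^t$ otherwise.
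> 3. Compute $(x^t,\tau^t)=\mathcal H(u^t)$, where $\tau^t\in\{\varnothing,\diamond\}$.
> 4. If $\tau^t=\varnothing$, stop and return the list $\Gamma=(x^t)$.
>
> If no round stops, return $\Gamma=(y^1,\dots,y^T)$.

The assumptions of [1] involve numbers $g=g(n,\epsilon)>0$, $h=h(n,\epsilon,\gamma)>0$ and $q\in[0,1)$. For every $x$, the outputs $(y,z)=\mathcal G(x)$ and $(w,\tau)=\mathcal H(x)$ satisfy the following.

- **G.1** $\mathbb Ef(y)\le f(x)$.
- **G.2** $\mathbb Ef(z)\le f(x)-g\,\mathbb E\|\nabla f(y)\|^2$.
- **H.0** Given $\tau=\varnothing$, the point $w$ is critical with probability at least $1-q$.
- **H.1** $\mathbb E[f(w)\mid\tau=\diamond]\le f(x)$.
- **H.2** $\mathbb E[f(w)\mid\tau=\diamond]\le f(x)-h$ if $\chi(x)=1$.

A condition on a flag of probability zero is vacuous. In particular, we may take $q=0$ when $\mathcal H$ never stops.

We take $B$ to be a lower bound also for the target values in H.2:

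$$
f(x)-h\chi(x)\ge B\quad\text{for all }x. \tag{3}
$$

H.2 already implies (3), unless $\mathcal H$ stops with probability one at some point with $\chi(x)=1$. In that exceptional case, replacing $B$ by $B-h$ ensures (3). Thus (3) excludes no subroutine.

### Convergence Analysis

**Theorem 1.** *Under the conditions above, let*

$$
\Delta=f(x^0)-B,\qquad \theta=\min\{(1-p)\epsilon^2g,\;ph\},\qquad \delta=\frac{\Delta}{T\theta},
$$

*and suppose that $T>\Delta/\theta$.*

1. *A uniformly random entry of $\Gamma$ is critical with probability at least $(1-\delta)(1-q)$.*
2. *Let $\beta=1-(1-\delta)(1-q)$, and draw one such entry from each of $k$ independent runs. At least one is critical with probability at least $1-\beta^k$. Hence $k\ge\log(1/\zeta)/\log(1/\beta)$ runs give confidence $1-\zeta$.*

The proof is in Appendix A.

For $q=0$, part 1 is exactly the bound of [1]. For $q>0$, the failure probability claimed there is $\max(\delta,q)$. Ours is $\beta=\delta+q-\delta q$, which is at most twice as large.

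In part 2, the sample count of [1] has order $\log(1/\zeta)/\min\{\log(1/\delta),\log(1/q)\}$, after correcting the misprint $\log\delta$. Our count equals this when $q=0$. It is at most twice this when $\max(\delta,q)\le1/4$, because then $\beta\le\sqrt{\max(\delta,q)}$. However, [1] takes all $k$ samples from one run, whereas we pay for $k$ runs.

The next result shows that the printed statement fails at each point where ours differs.

**Proposition 1.**

- *(a) The success probability $1-\max(\delta,q)$ claimed in [1] can fail for every $q\in(0,1)$.*
- *(b) For $\delta\in(0,1)$ and $q\in[0,1)$, the bound $(1-\delta)(1-q)$ is the best possible in terms of $\delta$ and $q$.*
- *(c) Part 2 is false for samples from a single run, however large $k$ is. This happens even for SVRG with Hessian descent, where $q=0$.*
- *(d) Part 1 can fail if $B$ is a lower bound for $f$ that violates (3).*

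The examples are in Appendix E. They play no role in the convergence proof.

## 4 Concrete Instantiations

Both instantiations in [1] use SVRG [8, 2] as $\mathcal G$.

> **Algorithm 2 (SVRG).** From the input point, run $S=\lceil T_g/n\rceil$ epochs, each starting where the previous one ended. An epoch starting at $x_0$ takes the steps
> $$x_{t+1}=x_t-\eta\big(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_0)+\nabla f(x_0)\big),\qquad 0\le t<n,$$
> with independent uniform indices $i_t\in\{1,\dots,n\}$. Return $(y,z)$, where $y$ is uniform among the $Sn$ iterates from which a step was taken and $z$ is the last iterate.

**Lemma 1.** *With $\eta=1/(4Ln^{2/3})$, SVRG satisfies G.1 and G.2 with $g=T_g/(5Ln^{2/3})$.*

The proof is in Appendix B. From now on we use this step size and $T_g=40Ln^{2/3}/\sqrt\epsilon$, as in [1]. Then $\epsilon^2g=8\epsilon^{3/2}$.

### 4.1 Hessian Descent

> **Algorithm 3 (Hessian descent).** At $x$, obtain a unit vector $v$ that satisfies $\langle v,\nabla^2f(x)v\rangle\le\lambda_{\min}(\nabla^2f(x))+\gamma/2$ with probability at least $\rho>0$. Orient it so that $\langle v,\nabla f(x)\rangle\le0$, and set $\alpha=|\langle v,\nabla^2f(x)v\rangle|/M$. Return whichever of $x$ and $x+\alpha v$ has the smaller value of $f$, with flag $\diamond$.

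**Lemma 2.** *Hessian descent satisfies H.1 and H.2 with $h=\rho\gamma^3/(24M^2)$.*

The proof is in Appendix C.

**Theorem 2.** *Run Algorithm 1 with SVRG, Hessian descent and $\gamma=\sqrt\epsilon$. If*

$$
T>\frac{10\,C\Delta}{\min(p,1-p)\,\epsilon^{3/2}},\qquad C=\max\Big\{\frac18,\frac{24M^2}{\rho}\Big\},
$$

*then a uniformly random entry of $\Gamma$ is $(\epsilon,\sqrt\epsilon)$-critical with probability at least $0.9$.*

Indeed, this subroutine never stops, so (3) holds and $q=0$. The two lemmas give $\theta\ge\min(p,1-p)\epsilon^{3/2}/C$. Theorem 1 then applies with $\delta<0.1$.

### 4.2 Cubic Descent

Cubic descent, the step of Nesterov and Polyak [9], returns $(x+s,\diamond)$, where $s$ minimizes the model $m_x$ in (2).

**Theorem 3.** *Theorem 2 also holds with cubic descent as $\mathcal H$ and $C=\max\{1/8,\,3M^2/2\}$.*

The proof is in Appendix D.

## 5 Discussion

The two outcomes of the coin account for the two ways in which $y^t$ can fail to be critical. Choosing $z^t$ yields a decrease proportional to the squared gradient at $y^t$. Choosing $y^t$ yields a decrease when its curvature is at most $-\gamma$. The expectation over the coin contains both terms at once, so the proof never needs to know which condition fails.

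The corrections concern only early stopping and the amplification of confidence. The iteration bounds of [1] for its two concrete methods are unaffected.

# Appendix

## A Proof of Theorem 1

Subtract a constant from $f$ so that $B=0$. The score

$$
c(x)=\|\nabla f(x)\|^2/\epsilon^2+\chi(x)
$$

is nonnegative, and it is at least $1$ at every noncritical point.

By H.1, H.2 and (3), a call $(w,\tau)=\mathcal H(u)$ satisfies

$$
\mathbb E[f(w);\tau=\diamond]\le\mathbb P(\tau=\diamond)\big(f(u)-h\chi(u)\big)\le f(u)-h\chi(u).
$$

For a round that starts at $x$, average this over the coin and apply G.1 and G.2:

$$
\begin{aligned}
\mathbb E[f(w);\tau=\diamond]
&\le p\,\mathbb E[f(y)-h\chi(y)]+(1-p)\,\mathbb Ef(z)\\
&\le f(x)-ph\,\mathbb E\chi(y)-(1-p)g\,\mathbb E\|\nabla f(y)\|^2\\
&\le f(x)-\theta\,\mathbb Ec(y).
\end{aligned}\tag{4}
$$

Let $R_t$ be the event that none of the first $t$ rounds stops. Put $a_t=\mathbb E[f(x^t);R_t]\ge0$, so that $a_0=\Delta$. Applying (4) to round $t$, given the past, yields $a_t\le a_{t-1}-\theta\,\mathbb E[c(y^t);R_{t-1}]$. Since $R_T\subseteq R_{t-1}$, a uniformly random entry $Y$ of $\Gamma$ satisfies

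$$
\mathbb P(R_T,\ Y\text{ noncritical})\le\frac1T\sum_{t=1}^T\mathbb E[c(y^t);R_{t-1}]\le\frac{a_0-a_T}{T\theta}\le\delta. \tag{5}
$$

Thus $\mathbb P(R_T^c)+\mathbb P(R_T,\ Y\text{ critical})\ge1-\delta$, and H.0 gives

$$
\mathbb P(Y\text{ critical})\ge(1-q)\,\mathbb P(R_T^c)+\mathbb P(R_T,\ Y\text{ critical})\ge(1-q)(1-\delta).
$$

This is part 1. Samples from $k$ independent runs all fail with probability at most $\beta^k$, which is part 2. ∎

**Remark (gradient bound in expectation).** Under the definition in [1], the gradient requirement on $y^t$ reads $\mathbb E[\|\nabla f(y^t)\|\mid R_{t-1}]\le\epsilon$. The conditioning says only that round $t$ takes place. The first inequality in (5) needs just

$$
\mathbb P(y^t\text{ noncritical}\mid R_{t-1})\le\mathbb E[c(y^t)\mid R_{t-1}].
$$

If the gradient requirement holds, the term $\chi$ gives this bound. If it fails, the right side exceeds $1$ by Jensen's inequality. So Theorem 1 holds under either definition.

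## B Proof of Lemma 1

Within an epoch, write $x_{t+1}=x_t-\eta(\nabla f(x_t)+e_t)$. Given the past, $e_t$ is the centered version of $\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_0)$. Hence the $e_t$ are orthogonal in $L^2$, and $\mathbb E\|e_t\|^2\le L^2\,\mathbb E\|x_t-x_0\|^2$.

Fix $j\le n$, and put

$$
A=\sum_{t<j}\mathbb E\|\nabla f(x_t)\|^2,\qquad V=\sum_{t<j}\mathbb E\|e_t\|^2,\qquad\kappa=L\eta=\frac1{4n^{2/3}}.
$$

We have $x_0-x_t=\eta\sum_{s<t}\nabla f(x_s)+\eta\sum_{s<t}e_s$. Use Cauchy–Schwarz on the first sum and orthogonality on the second. This gives $\mathbb E\|e_t\|^2\le2\kappa^2(tA+V)$ for $t<j$. Summing over $t$,

$$
V\le\kappa^2n^2A+2\kappa^2nV.
$$

Since $2\kappa^2n\le1/8$ and $\kappa^3n^2=1/64$, it follows that $\kappa V\le A/56$. Now sum the smoothness inequality for $f$ over the first $j$ steps and use $\kappa\le1/4$:

$$
\mathbb Ef(x_0)-\mathbb Ef(x_j)\ge\eta A-\frac{\eta\kappa}2(A+V)\ge\Big(1-\frac18-\frac1{112}\Big)\eta A\ge\frac{A}{5Ln^{2/3}}.
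$$

By induction over the epochs, every iterate therefore has expected value at most $f(x)$, where $x$ is the input. This gives G.1. Taking $j=n$ and adding over the epochs gives

$$
f(x)-\mathbb Ef(z)\ge\frac{Sn}{5Ln^{2/3}}\,\mathbb E\|\nabla f(y)\|^2,
$$

which implies G.2 because $Sn\ge T_g$. ∎

## C Proof of Lemma 2

This is the standard negative curvature estimate, also used in [1, 3]. Let $v$ be a unit vector with $\langle v,\nabla f(x)\rangle\le0$ and $\langle v,\nabla^2f(x)v\rangle=-\mu$. For $\alpha\ge0$,

$$
m_x(\alpha v)\le-\frac{\mu\alpha^2}2+\frac{M\alpha^3}6. \tag{6}
$$

Hessian descent never increases $f$, so H.1 holds. If $\chi(x)=1$, then $\mu\ge\gamma/2$ with probability at least $\rho$. On that event $\alpha=\mu/M$, and (2) and (6) give a decrease of at least $\mu^3/(3M^2)\ge\gamma^3/(24M^2)$. Taking expectations proves H.2. ∎

## D Proof of Theorem 3

Since $\min m_x\le m_x(0)=0$, inequality (2) gives H.1. If $\chi(x)=1$, apply (6) to a suitably oriented unit eigenvector for the least eigenvalue, with $\alpha=2\gamma/M$. This gives $\min m_x\le-2\gamma^3/(3M^2)$, so H.2 holds with $h=2\gamma^3/(3M^2)$. The result now follows from Lemma 1 and Theorem 1, exactly as for Theorem 2. ∎

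## E Proof of Proposition 1

Except in (c), take $n=d=1$, $f(x)=1+\cos x$, $B=0$ and $\gamma\in(0,1)$. Both $0$ and $\pi$ are stationary, but only $\pi$ is critical. All outputs are among these two points, so the two definitions of criticality agree.

**(a) and (b).** Fix $r\in(0,1]$ and define the subroutines as follows.

- $\mathcal G(x)$ returns $y=z=0$ with probability $f(x)/2$, and $y=z=\pi$ otherwise.
- For $x\ne\pi$, $\mathcal H(x)$ returns $(\pi,\diamond)$ with probability $r$, and $(x,\diamond)$ otherwise.
- $\mathcal H(\pi)$ returns $(0,\varnothing)$ with probability $q$, and $(\pi,\varnothing)$ otherwise.

The subroutine $\mathcal G$ preserves the mean of $f$ and returns stationary points. Hence G.1 and G.2 hold for every $g$. Since $\chi(x)=1$ implies $f(x)\ge1+\gamma$, conditions H.0–H.2 and (3) hold with $h=r(1+\gamma)$. Choose $g$ large enough that $\theta=pr(1+\gamma)$.

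The run stops in the first round with $y^t=\pi$. It avoids stopping with probability $b=(\Delta/2)(1-r)^{T-1}$, and in that event every entry of $\Gamma$ is $0$. The success probability is therefore exactly

$$
(1-b)(1-q).
$$

For (a), take $x^0=0$, $r=1/2$, and any $T$ large enough that $\delta\le q$. Then $b>0$, so the success probability is strictly below $1-q=1-\max(\delta,q)$.

For (b), take $T=r=1$ and choose $x^0$ with $f(x^0)=\delta\theta$. Then $b=\Delta/2=\delta p(1+\gamma)/2$, which tends to $\delta$ as $p,\gamma\to1$.

**(c).** Take $n=1$, $f(x_1,x_2)=1+\cos x_1$, $x^0=(0,0)$, $\gamma\in(0,1)$ and $\rho=1/2$. SVRG does not move from the origin. At the origin, let the eigenvector routine of Algorithm 3 return $(1,0)$ or $(0,1)$ with equal probability. Let it be exact elsewhere. This meets its specification, and the answer $(0,1)$ gives $\alpha=0$.

For every $T$, with probability at least $2^{1-T}$, all entries of $\Gamma$ equal the origin, where the Hessian condition fails. If $\zeta<2^{1-T}$, no number of samples from $\Gamma$ achieves confidence $1-\zeta$.

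**(d).** Take $x^0=0$, $T=1$ and $q=0$. Let $\mathcal G$ choose $y$ as in (a), but always return $z=\pi$. Let $\mathcal H(x)=(\pi,\varnothing)$ if $\chi(x)=1$, and $\mathcal H(x)=(x,\diamond)$ otherwise.

Conditions G.1, G.2 and H.0–H.2 hold for all $g$ and $h$, with H.2 vacuous. Thus $\delta$ can be made arbitrarily small. Yet with probability $1-p$ the coin selects $z^1=\pi$, the run does not stop, and its only output is the noncritical point $y^1=0$. ∎
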